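# The Price of Centroids in Cluster Pruning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster pruning indexes $n$ points by sampling $m$ of them and attaching every point to the nearest sample. In practice the samples are then replaced by the centroids of their clusters, and the two steps are often repeated for a few rounds. Averaging can only lower the squared error. What can it do to the cost of a search?

We answer this for Euclidean point sets of bounded doubling dimension and polynomial spread, when $m$ is a fixed power of $n$ and the query is a random point withheld from the data. We show: (1) after a constant number $t$ of rounds, in which empty clusters keep their centers, the worst-case size of the largest cluster is $\min\{n,(n/m)^{t+1}\}$ up to a factor $n^{o(1)}$, and for the best $m$ the worst-case expected cost of reaching the nearest neighbor is $n^{(t+1)/(t+2)\pm o(1)}$; (2) merely routing queries by centroids, without reattaching any point, raises this exponent from $1/2$ to $2/3$, and makes the cost linear at $m=\sqrt n$, even in the plane; (3) medians in place of centroids keep the cost at $\sqrt n$, up to logarithmic factors, for every constant $t$.

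**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Nearest Neighbor, Cluster Pruning, Lloyd's Algorithm

## 1. INTRODUCTION

Let $S$ be a set of $n$ distinct points in Euclidean space. A popular way to look for the point of $S$ nearest to a query is to divide $S$ into clusters, give each cluster a *leader*, and scan only the clusters whose leaders are close to the query.

Chierichetti, Panconesi, Raghavan, Sozio, Tiberi and Upfal [4] studied the simplest such scheme, *cluster pruning*, in which the clusters form around $\sqrt n$ random data points called *representatives*. They proved that in constant dimension every cluster has $O(\sqrt n\log n)$ points with high probability, whatever the data. They also tried three kinds of leader: the representative, the centroid of the cluster, and the *medioid*, which is the cluster point nearest the centroid. Centroids won their experiments, but their proofs treat the representatives as the leaders.

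Today's vector databases go further in the same direction. They sample the leaders at random and refine them by a few rounds of Lloyd's algorithm [9, 10]. Does a guarantee for arbitrary data survive the averaging? We show that it decays at an exact rate: each round can multiply the size of the largest cluster by the *average cluster size*, and essentially by no more.

### 1.1 The technique

Choose representatives $r_1,\dots,r_m$ uniformly without replacement and make them the initial leaders. A *round* has two steps:

1. Attach every point to its nearest leader, with ties going to the lowest index.
2. Recompute the leader of every nonempty cluster by a *leader rule*. The leader of an empty cluster stays where it is.

The index $I_t$ is obtained by performing $t$ rounds and then attaching the points once more. The index $I_{1/2}$ is obtained by performing one round and *not* attaching again. It has the clusters of the representatives but the new leaders. The three schemes of [4], without recursion or replication, are $I_0$, and $I_{1/2}$ with centroids or medioids.

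We also consider the *median* rule. It picks a point minimizing the sum of distances to the cluster, either in the whole space or among the cluster's own points. All these rules are *convex*, meaning that the new leader lies in the convex hull of its cluster.

### 1.2 Framework and Metrics

Some restriction on the data is needed, since in dimension $\Theta(\log n)$ even $I_0$ can have a cluster of linear size [4]. Call $S$ *tame* if, for constants $\kappa$ and $\gamma$:

- every subset of $S$ can be split into $\kappa$ parts of at most half its diameter (bounded doubling dimension);
- the ratio of the largest to the smallest distance, the *spread*, is at most $n^\gamma$.

Every set in constant dimension with $O(\log n)$-bit integer coordinates is tame. The definition restricts neither the ambient dimension nor the density of the points.

Throughout, $m=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and
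$$s=n/m$$
is the average cluster size. We fix $\alpha,t,\kappa,\gamma$ and let $n$ grow. Hidden constants may depend on the fixed parameters, $\tilde O$ hides powers of $\log n$, and "with high probability" means with probability $1-o(1)$. Balls $B(z,r)$ are closed.

To measure search, we withhold a uniformly random point $q\in S$ and build the index on the rest. Equivalently, we draw the representatives from $S$ and then draw $q$ from the other points. The query is compared with all leaders and scans whole clusters in order of leader distance. Its *cost* is $m$ plus the total size of the clusters scanned, up to and including the one holding its nearest neighbor $p(q)$. Ties in the definition of $p(q)$ are broken in a fixed way.

By Markov's inequality, a search with a budget of $\mathbb E[\text{cost}]/\epsilon$ distance computations finds the exact nearest neighbor with probability at least $1-\epsilon$.

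### 1.3 Results

The table gives the worst-case expected cost over tame sets, up to factors $n^{o(1)}$.

| Index | Cost | Cost for the best $m$ |
|---|---|---|
| $I_0$ | at most $m+s$ | at most $n^{1/2}$ |
| $I_{1/2}$, centroids or medioids | $m+\min\{n,s^2\}$ | $n^{2/3}$ |
| $I_t$, centroids, $t\ge1$ | $m+\min\{n,s^{t+1}\}$ | $n^{(t+1)/(t+2)}$ |
| $I_{1/2}$ or $I_t$, medians | at most $m+s$ | at most $n^{1/2}$ |

**Full rounds:** The growth comes from a cascade. About $s$ distant points can escape the sample. They can pull away $s$ leaders, which strands $s^2$ points. In the next round these pull away $s^2$ leaders, and so on.

Theorem 2.2 shows that the cascade can run at full speed from a random start, on sets with $O(\log n)$ coordinates and spread $n^{t+O(1)}$. No cluster becomes empty along the way, so this lower bound does not depend on how empty clusters are treated. Theorem 2.9 shows that nothing grows faster.

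In the plane we obtain clusters of size about $\min\{n,s^{1+2t/3}\}$ (Theorem 2.4). In particular, with $\sqrt n$ leaders, two rounds can put half of a planar point set in one cluster. We do not know the exact planar exponent for $t\ge1$.

**The half round:** Here the clusters stay balanced, but their leaders can misdirect the query (Theorems 2.12 and 2.13). The lower bound is planar. These are worst-case statements, and they do not conflict with the success of centroids on the text corpus of [4].

**Medians:** Moving a median far requires a constant fraction of its cluster, and this stops the cascade (Theorems 2.11 and 2.13).

### 1.4 Related prior work

The closest guarantees concern leaders that never move. The balance theorem of [4] covers $I_0$ in constant dimension and needs no bound on the spread. Cayton [3] obtains cost of order $\sqrt n$ with random representatives under bounded expansion, an assumption on the density of the points. Conroy et al. [6] study balanced Voronoi partitions with well-chosen centers, and show that in dimension $d$ exponentially many centers may be needed to bring every cell below $n/4$ points. Our query model follows Clarkson [5], whose dedicated structures are much faster on such data. Our lower bounds concern cluster pruning only.

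Imbalance in $k$-means indexes was measured by Tavenard et al. [15]. They correct it by lifting centroids into an extra dimension, and in our examples the data do the lifting. Gottesbüren et al. [7] illustrate how routing by one center per cluster can fail. Bruch [2] points out the lack of a theory relating the clustering and routing rules to retrieval. Analyses of Lloyd's algorithm address other questions, such as recovery of mixtures [12] and time to convergence. For the latter, Vattani [16] uses a chain of gadgets that trigger one another, as we do. We know of no earlier tight bound on cluster size or search cost in terms of the number of rounds from a uniform sample.

We use four familiar ingredients. Lemma 2.5 is a doubling-space relative of Stone's lemma [14]. Lemma 2.10 is the robustness of the median [11]. Theorem 2.2 uses limited independence from linear codes [1] and a depth estimate for Patricia tries in the manner of [13]. We prove the forms we need.

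## 2. THEORETICAL ANALYSIS

We first construct the bad inputs and then prove the matching upper bound. Medians and the half round follow.

Whether we withhold nothing or condition on the withheld point, every set $A$ of remaining points satisfies
$$\Pr(\text{all of }A\text{ are representatives})\le(2/s)^{|A|},\qquad \Pr(\text{none is})\le e^{-|A|/s}.\tag{1}$$

### 2.1 Unbalanced Clusters

In this section $t\ge1$ and the rule is the centroid rule. Call $S$ *$N$-hard* if both of the following hold:

- with nothing withheld, $I_t$ has a cluster of at least $N$ points with high probability;
- a withheld query costs at least $m+N-1$ with probability $\Omega(1)$.

#### 2.1.1 Towers

Let $Q$ be a convex set of diameter at most 2 containing the origin, and let $P_0,\dots,P_t$ be finite subsets of $Q$. Add one coordinate, the *height*, and put $H_j=(4n)^{t+1-j}$. A *tower* consists of the *rows* $P_j\times\{H_j\}$ for $0\le j\le t$, and a *sink* of $\lceil s\ln^2n\rceil$ equally spaced points on $\{0\}\times[0,1]$. We count the sink as row $t+1$.

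Our towers will have at most $n$ points. To form $S$, stack as many copies as $n$ allows, with vertical period $3H_0$, and enlarge one sink to use up the remaining points. By (1), with high probability every sink contains a representative. The towers are farther apart than their diameters, so they then evolve separately.

A leader is *native* to the row of its representative. The *solo run* of a row is the process applied to that row alone, starting from its own representatives. Consider a tower in which no point outside row $t$ is withheld. Call it *armed* if:

- row 0 has no representative, and every other row has at least one;
- for $1\le j\le t$, after $j-1$ solo rounds of row $j$, each of its leaders is strictly the nearest of them to some point of row $j-1$.

**LEMMA 2.1.** *If an armed tower evolves separately, then in $I_t$ all indexed points of its row $t$ lie in one cluster.*

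PROOF. We show that after $u\le t$ rounds:

(i) the natives of rows $j>u$ are where their solo runs put them;

(ii) the natives of rows $j\le u$ have height at least $4H_u$, and those of row $u$ have height at most $H_{u-1}$.

For $u=0$, (i) is trivial and (ii) is vacuous. Assume both for $u$, and attach the points.

- A point of a row $j>u$ is within distance 2 of the natives of its own row, and farther from all other leaders.
- A point of row $u$ is within $H_u-H_{u+1}+3$ of the natives of row $u+1$. It is at least $H_u-H_{u+2}$ from those of lower rows, and at least $3H_u$ from the leaders in (ii). So it attaches to a native of row $u+1$.
- A point of a row $i<u$ is within $H_i-4H_u+2$ of a native of row $u$, and at least $H_i-H_{u+1}$ from the leaders in (i). So it attaches to a leader in (ii).

Suppose $u<t$. Each native of row $u+1$ receives points only from rows $u$ and $u+1$. Since the tower is armed, at least one comes from row $u$. Its new height therefore lies between $H_u/n=4H_{u+1}$ and $H_u$. The leaders in (ii) either stay put or move to height at least $H_{u-1}$. The lower rows continue their solo runs. This proves (i) and (ii) for $u+1$.

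For $u=t$, every point of row $t$ attaches to the highest leader of the sink. □

Suppose row $t$ is a largest row and has $N$ points. The query falls in row $t$ of some tower with probability at least $1/(2t+4)$, and its nearest neighbor then lies in the same row. So to prove that $S$ is $N$-hard, it suffices to show that a given tower is armed with high probability in two cases: when nothing is withheld, and when any given point of its row $t$ is withheld.

#### 2.1.2 The full growth rate

Arming a tower is delicate. Every leader of a row must be pulled away, since a single survivor would capture the row and end the cascade. Also, the points that pull are fixed in advance, while the leaders are random and have already moved. We use rows on which every random start gives a stationary partition.

**THEOREM 2.2.** *For all large $n$ there is a tame $N$-hard set with*
$$N=\min\{n,s^{t+1}\}\cdot n^{-o(1)}.$$
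*It has $O(\log n)$ coordinates and spread $n^{t+O(1)}$, and its $\kappa$ is an absolute constant.*

We first describe the rows. Put
$$h=\Big\lfloor\log_2\frac n{\ln n}\Big\rfloor,\quad f=\lceil\log_2(s\ln^2n)\rceil,\quad w=\lceil2\sqrt{\log_2n}\rceil,\quad \nu=\lceil w\log_2(h+1)\rceil+1,$$
$$h_0=\Big\lfloor\log_2\frac s{\ln n}\Big\rfloor,\qquad h_j=\min\{h,\ h_{j-1}+f-\nu\},\qquad a_j=h_j-f\quad(j\ge1).$$
Since $\nu=o(\log n)$, for large $n$ we have $\nu\le h_0\le\dots\le h_t$ and $0\le a_j\le h_{j-1}-\nu$. Row $j$ will have $2^{h_j}$ points. Thus the tower has at most $n$ points, row $t$ is a largest row, and $N=2^{h_t}$ is as claimed.

Identify $x\in[-1,1]^h$ with the point $(2^{-i}x_i)_{i\le h}$, and let $Q$ be the resulting box. Two strings of $\{\pm1\}^h$ that first differ in position $i$ are at distance between $2^{1-i}$ and $(2/\sqrt3)2^{1-i}$. Splitting a set of strings by its first nonconstant position and the next one gives four parts of at most half the diameter. Adding the origin and the height coordinate leaves $\kappa$ an absolute constant. All distances in $S$ will lie between $1/n$ and $O(nH_0)$.

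Choose $v_1,\dots,v_h\in\mathbb F_2^\nu$ so that the first $\nu$ form a basis and any $w+1$ are linearly independent. This can be done greedily, since each new vector must avoid at most $(h+1)^w<2^\nu$ sums of earlier ones. Let $P_j$ consist of the strings formed by $h_j-\nu$ arbitrary signs followed by
$$(-1)^{\langle v_1,y\rangle},\ (-1)^{\langle v_2,y\rangle},\ \dots$$
up to length $h$, where $y$ ranges over $\mathbb F_2^\nu$. Then:

**(P1)** On the first $h_j$ positions, $P_j$ shows every sign pattern exactly once.

**(P2)** For $j\ge1$, on the first $a_j$ positions together with any $w+1$ others, $P_{j-1}$ shows every sign pattern equally often.

For a representative $r$ of row $j$, let $J(r)$ be the set of positions at which some other representative of the row first differs from $r$. By (P1), $J(r)\subseteq\{1,\dots,h_j\}$. Put
$$Z(r)=\{x\in\{\pm1\}^h:\ x_i=r_i\text{ for all }i\in J(r)\}.$$
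These sets partition $\{\pm1\}^h$. To see this, follow $x$ down the binary trie of the representatives, consulting $x$ only where the trie branches.

Call the leader that started at $r$ *centered* if, among its first $h_j$ entries, those in $J(r)$ agree with $r$ and the others are 0.

**LEMMA 2.3.** *Suppose the natives of row $j$ have a common height, and are either all at their representatives or all centered. Then the leader that started at $r$ is strictly the nearest of them to every $x\in Z(r)$. If $r'$ first differs from $r$ in position $i$, the margin in squared distance over the leader of $r'$ is at least $\frac83\,4^{-i}$.*

PROOF. The sets $J(r)$ and $J(r')$ agree below $i$, and both contain $i$. So the two leaders agree before position $i$, and in position $i$ they equal $x_i$ and $-x_i$. The margin is at least $4\cdot4^{-i}-\sum_{l>i}4\cdot4^{-l}\ge\frac83\,4^{-i}$. □

By (P1), the centroid of $Z(r)\cap P_j$ is centered. Hence a solo run with nothing withheld keeps the clusters $Z(r)\cap P_j$ forever.

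PROOF OF THEOREM 2.2. By (1), row 0 of a given tower has no representative with probability at least $1-2/\ln n$. For $1\le j\le t$, divide row $j$ into *blocks* of $2^f$ strings by the first $a_j$ positions. By (1), with high probability every block of every tower contains a representative.

Next we bound the part of $J(r)$ beyond $a_j$. For $1\le i\le f$, exactly $2^{f-i}$ strings of $P_j$ first differ from a given one in position $a_j+i$. For $i_1<\dots<i_w$, the probability that each of the corresponding $w$ sets contains a representative is at most
$$\prod_{l=1}^w\frac{2\cdot2^{f-i_l}}s\le(4\ln^2n)^w\prod_{l=1}^w2^{-i_l}.$$
Summing over $i_l\ge l$ and over at most $n$ strings gives
$$n(4\ln^2n)^w\,2^{-w(w-1)/2}\le n^{-1+o(1)}.$$
So with high probability every $J(r)$ has at most $w$ elements beyond $a_j$. By (P2), every $Z(r)$ then meets $P_{j-1}$. When nothing is withheld, Lemma 2.3 shows that the tower is armed.

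Now let a point $q$ of row $t$ be withheld. The estimates above still hold. The probability that two representatives in the block of $q$ agree on the first $a_t+w$ positions is at most $2^{2f-w}(2/s)^2=o(1)$. Assume that no two do, and let $q\in Z(r)$. Since every block has a representative, $r$ lies in the block of $q$ and
$$\{1,\dots,a_t\}\subseteq J(r)\subseteq\{1,\dots,a_t+w\}.$$

Without $q$, the cluster of $r$ has $M\ge2^{f-w}-1>4^w$ points. Deleting $q$ leaves the first $a_t$ entries of its centroid unchanged, and moves each other entry by at most $2/M$. Squared distances from strings to this centroid change by at most
$$\frac8M\sum_{i>a_t}4^{-i}<\frac83\,4^{-a_t-w}.$$
This is less than every margin of Lemma 2.3 that involves this leader. So the solo run keeps the same cells, and the tower is again armed. □

**Remark (no empty clusters):** On the events just used, no cluster is empty in any of the $t$ rounds.

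Consider an armed tower and a representative $r$ of a row $j<t$. By (P1) and (P2), $Z(r)$ contains the same fraction $2^{-|J(r)|}$ of rows $j$ and $j-1$, and both parts have centered centroids. So round $j$ lifts the natives of row $j$ to a common height and leaves them centered. By induction, the natives of each higher row $i$ are by then at height $H_{i-1}$ and serve row $i-1$. The natives of row $j$ therefore receive exactly the sets $Z(r)\cap P_{j-1}$, move to that row, and stay.

If row 0 of a tower has a representative, all its rows run solo. In a sink, a cluster is a run of consecutive points. Its centroid is within half a spacing of one of them, and all other centroids are at least a full spacing from that point. So these clusters stay nonempty too.

#### 2.1.3 The plane

In the plane the rows are not stationary. Instead we use the fact that their solo runs smooth out the smallest cells.

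**THEOREM 2.4.** *For all large $n$ there is an $N$-hard set in the plane, of spread $n^{t+O(1)}$, with*
$$N=\big\lfloor\min\{n/2,\ s^{1+2t/3}/\ln^{t+1}n\}\big\rfloor.$$

PROOF. Put $D=s^{2/3}$ and $\beta=(N\ln n/s)^{1/t}$, so that $n^{\Omega(1)}\le\beta\le D/\ln n$. Let $N_j=\lceil\beta^js/\ln n\rceil$, $Q=[0,1]$ and $P_j=\{i/N_j:1\le i\le N_j\}$. Then $N_t=N$, and the tower has $(1+o(1))N$ points. By (1), with high probability row 0 has no representative and every other row has one.

Fix $1\le j\le t$, and measure length in units of $1/N_j$. The probability that $2j+1$ representatives of row $j$ lie in an interval of length $D$ is at most
$$N_jD^{2j}(2/s)^{2j+1}=O(N_js^{-1-2j/3})=o(1).$$
The probability that a representative lies within $D$ of an end of $Q$ is $O(D/s)=o(1)$. Assume that neither happens.

Let $y_1<\dots<y_k$ be the representatives. In the solo run the leaders stay distinct and in order. Let $\delta_i$ be the length of the $i$th Voronoi interval in $Q$, with $\delta_0=\delta_1$ and $\delta_{k+1}=\delta_k$. A round leaves every leader within $O(1)$ of the midpoint of its old interval. This remains true with ties, with one point withheld, or with an empty cluster, whose interval has length $O(1)$. The new lengths are therefore
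$$\delta_i'=\tfrac14(\delta_{i-1}+2\delta_i+\delta_{i+1})\pm O(1).$$

After $j-1$ rounds, the $i$th interval thus has length at least $4^{1-j}W_i-O(1)$, where $W_i$ is the total initial length of the intervals with indices within $j-1$ of $i$. If these include an end interval, then $W_i\ge D$. Otherwise $W_i\ge(y_{i+j}-y_{i-j})/2\ge D/2$.

So every interval has length $\Omega(D)$. The points of $P_{j-1}$ have spacing $N_j/N_{j-1}=O(\beta)=o(D)$, so each interval has one in its interior. The tower is armed. □

### 2.2 The matching upper bound

From now on $S$ is any tame set. All statements about leaders and clusters hold whether or not a point is withheld.

#### 2.2.1 Properties of tame sets

For $x\in S$ and an integer $T\ge1$, let $\rho_T(x)$ be the distance from $x$ to its $T$th nearest other point of $S$. Put $\rho_T(x)=\infty$ if $T\ge n$, in which case the claims below are trivial.

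**LEMMA 2.5.** *For every constant $c$ and every point $z$ of the space, only $O(T\log n)$ points $x\in S$ satisfy $|x-z|\le c\,\rho_T(x)$.*

PROOF. Group these points by the dyadic interval $[R,2R)$ containing $\rho_T(x)$. There are $O(\log n)$ groups. Each lies in $B(z,2cR)$, so it splits into $O(1)$ parts of diameter less than $R$. A part containing $x$ lies in a ball about $x$ of radius less than $\rho_T(x)$, and hence has at most $T$ points. □

Call the leaders *$(\lambda,T)$-dense* if every $x\in S$ has a leader within distance $\lambda\rho_T(x)$. Here $\lambda$ will always be a constant.

**COROLLARY 2.6.** *Attach the points to $(\lambda,T)$-dense leaders. For every ball $B(z,r)$, the clusters with leaders in that ball have in total $O(T\log n)$ points outside $B(z,2r)$. In particular, every cluster has $O(T\log n)$ points.*

PROOF. Let $x$ be such a point and $\ell$ its leader. Then $|\ell-z|\le|x-z|/2$, so $|x-z|\le2|x-\ell|\le2\lambda\rho_T(x)$. Apply Lemma 2.5. For the last claim take $z=\ell$ and $r=0$. □

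**LEMMA 2.7.** *Fix $\lambda$ and $T$. If the leaders of $I_t$, for an integer $t$, are $(\lambda,T)$-dense with probability at least $1-n^{-2}$, then the expected cost is $m+O(T\log n)$.*

PROOF. The exceptional event contributes at most $1/n$ to the expected number of points scanned. Otherwise let $\rho=\rho_T(q)$. The point $p(q)$ is within $\rho$ of $q$, and some leader is within $\lambda\rho$ of $q$. So the leader of $p(q)$, and with it the leader of every scanned cluster, lies in $B(q,(\lambda+2)\rho)$. By Corollary 2.6, the number of points scanned is at most
$$O(T\log n)+|S\cap B(q,2(\lambda+2)\rho_T(q))|.$$
By Lemma 2.5, each point of $S$ lies in this last ball for only $O(T\log n)$ choices of $q$. Average over $q$. □

**LEMMA 2.8.** *Let $T_0=\lceil32s\ln n\rceil$. With probability at least $1-n^{-2}$, every ball that is centered in $S$ and contains $M>T_0$ points of $S$ contains at least $M/(2s)$ representatives. The representatives are then $(1,T_0)$-dense.*

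PROOF. The Chernoff bound $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ holds for sampling without replacement [8]. So a ball fails with probability at most $e^{-M/(8s)}\le n^{-4}$. There are at most $n^2$ balls to consider. □

#### 2.2.2 Cluster size and query cost

Bounding each round's clusters in terms of the previous round's would square the bound every time. We avoid this by following the original representatives of a ball through all the rounds.

**THEOREM 2.9.** *Let $S$ be tame, let $t\ge0$ be a fixed integer, and use any convex rule, with leaders of empty clusters kept in place. With probability at least $1-n^{-2}$, every cluster of $I_t$ has $O(s^{t+1}\log^{t+2}n)$ points. The expected cost is $m+O(s^{t+1}\log^{t+2}n)$.*

PROOF. Assume the event of Lemma 2.8. We show by induction that after $t$ rounds the leaders are $(2^t,T_t)$-dense, where $T_t=O((s\log n)^{t+1})$. The case $t=0$ is Lemma 2.8.

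For $u<t$, let $E_u=O(T_u\log n)$ be the bound of Corollary 2.6 after $u$ rounds. Put
$$T_t=T_0+\Big\lceil2s\sum_{u<t}E_u\Big\rceil=O((s\log n)^{t+1}).$$
Let $z\in S$ and $r=\rho_{T_t}(z)$. The ball $B(z,r)$ starts with more than $\sum_{u<t}E_u$ leaders.

A leader that is in $B(z,2^ur)$ after $u$ rounds can be outside $B(z,2^{u+1}r)$ one round later only if its cluster has a point outside that larger ball. Clusters are disjoint, so at most $E_u$ leaders do this. Hence some leader is in $B(z,2^tr)$ after $t$ rounds, which completes the induction.

Corollary 2.6 and Lemma 2.7 now give the two claims. □

Together, Theorems 2.2 and 2.9 give the cost exponent $\max\{\alpha,\min\{1,(t+1)(1-\alpha)\}\}$ for $t\ge1$ centroid rounds. Its minimum over $\alpha$ is $(t+1)/(t+2)$.

### 2.3 Median leaders

**LEMMA 2.10.** *If at least three quarters of a nonempty cluster $C$ lie in $B(z,r)$, then its median $\mu$ lies in $B(z,7r)$.*

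PROOF. Take $y\in C\cap B(z,r)$, and suppose $D=|\mu-y|>6r$. The difference $|x-\mu|-|x-y|$ is at least $D-4r>D/3$ for $x\in B(z,r)$, and at least $-D$ for every $x$. Its sum over $C$ is therefore positive, contradicting the choice of $\mu$. □

**THEOREM 2.11.** *Let $S$ be tame and let $t\ge0$ be a fixed integer. Under the median rule, with probability at least $1-n^{-2}$ every cluster of $I_t$ has $O(s\log^{t+2}n)$ points. The expected cost is $m+O(s\log^{t+2}n)$.*

PROOF. Suppose the leaders are $(\lambda,T)$-dense. Let $E=O(T\log n)$ be an integer bound from Corollary 2.6, and put $T'=T+4E$. Let $z\in S$ and $r=\rho_{T'}(z)$.

There is a leader within $\lambda r$ of $z$. So the indexed points of $B(z,r)$, of which there are at least $T'$, all attach to leaders in $B(z,(\lambda+2)r)$. The clusters with leaders in that ball hold at least $4E$ points, and at most $E$ of them lie outside $B(z,2(\lambda+2)r)$. Some nonempty one of these clusters thus has three quarters of its points inside. By Lemma 2.10, the new leaders are $(14(\lambda+2),T')$-dense.

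Start from Lemma 2.8, iterate $t$ times, and apply Corollary 2.6 and Lemma 2.7. □

**Remark:** This proof makes no use of the leaders of empty clusters. It also gives a bound for convex rules when such leaders are deleted or reseeded. If $T'$ is a large multiple of $(T\log n)^2$, then more than $E$ of the clusters above are nonempty, so one lies entirely in $B(z,2(\lambda+2)r)$. Clusters therefore have size $\tilde O(s^{2^t})$ after $t$ rounds. We do not know whether deletion can attain this rate.

### 2.4 The half round

We return to $I_{1/2}$, the index recommended in [4]. The lower bound comes first.

**THEOREM 2.12.** *For all large $n$ there is a planar set of polynomial spread on which $I_{1/2}$, with centroids or medioids, costs $m+\Omega(\min\{n,s^2\})$ with probability $\Omega(1)$.*

PROOF. Let $g=\lfloor s/100\rfloor$ and $k=\lfloor\min\{s,m\}/100\rfloor$. A gadget has a *floor* of points $(i,0)$ for $1\le i\le4kg$, and *outliers* $(jg,2n)$ and $(jg,2n^2)$ for $1\le j\le k$. Place as many copies as $n$ allows, with period $n^3$. Extend the last floor to the right to use up the remaining points. By (1), with high probability every copy has a representative, so the copies do not interact.

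With probability $\Omega(1)$ the query is a floor point $(i,0)$ of some copy, with $g<i\le(k-1)g$. Condition on such a query. For each integer $y$ with $0<|y-i|\le g$, let $F_y$ be the event that, in this copy:

- $(y,0)$ is the only representative within $3g$ of the query;
- no outlier is a representative;
- the floor has representatives in both $(kg,2kg]$ and $(2kg,3kg]$.

The point $(y,0)$ is a representative with probability at least $1/s$. Given this, the other representatives are a uniform sample at a rate between $1/(2s)$ and $2/s$. So $F_y$ then fails with probability at most
$$(6g+2k)\frac2s+2e^{-kg/(2s)}<\frac12.$$
The $2g$ events are disjoint, so one of them occurs with probability at least $g/s=\Omega(1)$.

Assume $F_y$. Every point of the copy attaches to a representative with the nearest abscissa. The cluster of $(y,0)$ thus contains all indexed points with abscissa in $[i-g,i+g]$. These include both nearest neighbors of the query and a pair of outliers. The centroid has height $c\ge2n$. The lower outlier is within $c-2n+n<c$ of it, while every floor point is at least $c$ away. So the medioid also has height at least $2n$.

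Outliers attach to representatives with abscissa at most $2kg$. The $kg$ floor points in $(3kg,4kg]$ attach to representatives beyond $2kg$. The leaders of their clusters therefore lie on the floor, within $n$ of the query, and these clusters are scanned first. Finally, $kg=\Omega(\min\{s^2,n\})$. □

**THEOREM 2.13.** *On a tame set, the expected cost of $I_{1/2}$ is $m+\tilde O(s^2)$ for every convex rule, and $m+\tilde O(s)$ for the median rule.*

PROOF. Fix representatives satisfying Lemma 2.8; the other outcomes contribute negligibly. Let $C_1,\dots,C_m$ be the partition they induce on all of $S$. The query is uniform over at least $n/2$ points, and the index has clusters $C_i\setminus\{q\}$ with leaders $\ell_i$.

For a general convex rule, let $R_i$ be the largest distance from $r_i$ to a point of $C_i$. For the median rule, let it be the $\lceil|C_i|/8\rceil$th largest. In the latter case, fewer than $|C_i|/8\le|C_i\setminus\{q\}|/4$ points of $C_i$ lie outside $B(r_i,R_i)$, so Lemma 2.10 applies. In both cases $R_i$ does not depend on $q$, and $|\ell_i-r_i|\le7R_i$.

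Let $p=p(q)\in C_i$, and put
$$\sigma=\sigma(q)=\max\{|q-p|,\ |p-r_i|,\ R_i\}.$$
Then $|q-r_i|\le2\sigma$ and $|q-\ell_i|\le9\sigma$. If cluster $j$ is scanned, then $|q-\ell_j|\le9\sigma$. Voronoi cells are convex, so $|\ell_j-r_j|\le|\ell_j-r_i|\le11\sigma$, and hence $r_j\in B(q,20\sigma)$. By Corollary 2.6, applied to the representatives, the number of points scanned is at most
$$\tilde O(s)+|S\cap B(q,40\sigma(q))|.$$

To average the last term, fix $x\in S$ and count the queries with $|q-x|\le40\sigma(q)$. We apply Lemma 2.5 with $z=x$ in each of three cases.

1. If $\sigma=|q-p|=\rho_1(q)$, there are $O(\log n)$ choices of $q$.
2. If $\sigma=|p-r_i|$, then $|p-x|\le41\sigma\le41\rho_{T_0}(p)$. There are $\tilde O(s)$ choices of $p$.
3. If $\sigma=R_i$, call $y\in C_i$ a *witness* when $|y-r_i|\ge R_i$. A witness satisfies $|y-x|\le|y-r_i|+42\sigma\le43\rho_{T_0}(y)$. So the clusters arising in this case have $\tilde O(s)$ witnesses in total.

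For a general convex rule, each cluster of case 3 has at least one witness and $\tilde O(s)$ points. This leaves $\tilde O(s^2)$ choices of $p$. For the median rule, at least an eighth of each such cluster consists of witnesses, which leaves $\tilde O(s)$ choices.

By Lemma 2.5 with $T=1$, each $p$ is the nearest neighbor of only $O(\log n)$ queries. Summing over $x$ and dividing by the number of queries proves both bounds. □
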